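# The One-Grab Sample Size Is a Memory Threshold for Detecting High-Dimensional Hyperplanes Among Overwhelming Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A structure with $\varepsilon$ degrees of freedom that contains a fraction $1/C$ of a population shows up in one grab of $O(C\varepsilon)$ points. Multi-grab methods such as RANSAC hold far fewer points at a time, but draw exponentially many. We prove that this cost is unavoidable for hyperplanes in $\mathbb R^\varepsilon$ among worst-case outliers, when $\varepsilon$ is large and $C\ge\varepsilon^{1/2+\gamma}$ for a fixed $\gamma>0$. The result covers every algorithm that reads independent draws once each, whatever it stores and however long it computes. Count $\varepsilon\log_2C$ bits as one point of memory. For memory $s$ between $50\varepsilon$ and a small constant times $C\varepsilon$, the optimal number of draws for detecting such a hyperplane in a ball of radius $C$ is $C(C\varepsilon/s)^{\Theta(\varepsilon)}$. For $s\ge100C\varepsilon$ it is $\Theta(C\varepsilon)$. The one-grab sample size is therefore, up to a constant factor, the least memory that avoids exponentially many draws. For $C\ge\varepsilon^2$, a lower bound exponential in $\varepsilon$ holds even if the population contains $\Omega(C)$ such hyperplanes. No complexity assumption is used.

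**Index Terms**—One-grab sampling, RANSAC, sample size, memory–sample tradeoffs, robust regression

## 1 Introduction

Robust model fitting looks for structures that contain only a small part of the data. When the population is too large to process as a whole, it is sampled, and two resources are spent: the points that are drawn, and the memory in which information about them is kept.

Jaberi, Pensky and Foroosh [1] distinguish two ways of spending them. Suppose that a structure has $\varepsilon$ degrees of freedom and contains a fraction $1/C$ of the population.

- A *multi-grab* method such as RANSAC [2] holds about $\varepsilon$ points at a time and repeats about $C^\varepsilon$ times.
- A *one-grab* method draws a single sample and keeps all of it. The SWIFT bound of [1] shows that $O(C\varepsilon+C\log C)$ points give $\varepsilon$ points on every structure, and $O(C\varepsilon)$ points do so for any one structure.

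The comparison leads [1] to conclude that one-grab sampling has a large advantage.

That conclusion concerns particular algorithms. A different method might keep a Hough accumulator, a linear sketch or a running estimate, or it might keep only points that agree with earlier ones. It could then hope to combine the few draws of one grab with the small memory of RANSAC. We therefore ask:

"*If an algorithm cannot hold the one-grab sample, how many points must it draw to notice that the population contains a structure?*"

We answer this for hyperplanes in $\mathbb R^\varepsilon$ with worst-case outliers. We assume that $\varepsilon$ is large, that $C\ge\varepsilon^{1/2+\gamma}$, and that the draws are independent and are read once. Under these assumptions:

(i) The least memory that avoids exponentially many draws is $\Theta(C\varepsilon)$ points, or $\Theta(C\varepsilon^2\log C)$ bits.

(ii) For memory $s$ between $50\varepsilon$ points and this threshold, the number of draws is $C(C\varepsilon/s)^{\Theta(\varepsilon)}$. Up to the constant in the exponent, nothing beats filling the memory, inspecting it and starting again.

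(iii) The lower bound holds for noiseless inliers and unlimited computing time.

(iv) For $C\ge\varepsilon^2$, the number of draws below the threshold remains exponential in $\varepsilon$ when $\Omega(C)$ structures are present.

Section 2 reviews earlier work. Section 3 states the results, Section 4 examines their parameters, and Section 5 gives applications. Section 6 discusses limitations. The proofs are in the appendices.

## 2 Related Work

*Sampling Methods.* RANSAC [2], its multi-structure variants [3], the randomized Hough transform [4] and SWIFT [1] provide sufficient numbers of draws for specific procedures. Hardt and Moitra [5] give a hardness result for robust subspace recovery. It concerns running time and assumes the Small Set Expansion hypothesis.

*Memory Bounds for Discrete Data.* Raz [6] proved that learning an $n$-bit parity needs $\Omega(n^2)$ bits of memory or exponentially many samples. Garg, Raz and Tal [7] extended this to a large class of problems. For binary labels that are correct with probability $1/2+\eta$, Garg, Kothari, Liu and Raz [8] obtained $\Omega(n^2/\eta)$, and the optimal bound $\Omega(n^2/\eta^2)$ was proved recently [9], [10]. These theorems are the closest to ours in form. They treat finite label sets, whereas a point lying exactly on a real hyperplane has an infinite likelihood ratio. The needle problem, for which Lovett and Zhang [11] proved a nearly tight tradeoff, can be seen as the case of a structure consisting of one point.

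*Memory Bounds for Real Data.* Sharan, Sidford and Valiant [12] showed that Gaussian regression in dimension $d$ to accuracy $\eta$ needs $\Omega(d\log\log(1/\eta))$ samples with $d^2/4$ bits. The bound $\Omega(d\log(1/\eta))$ appears in [13]. Tradeoffs are also known for sparse planted signals [14] and for robust mean testing [15], where the memory bound is at most quadratic in the dimension. We know of no earlier result that locates the memory threshold of robust hyperplane fitting in terms of both the dimension and the inlier fraction.

*Ideas Used Here.* Charging progress to rare samples, followed by a union bound over memory states, comes from [6], [7]. Outliers that cancel the low-order statistics of the inliers appear in [16], and Gaussian linear forms taken modulo one appear in [17]. Splitting a density into spread and concentrated parts is in the spirit of [18]. Appendix B uses a standard Fourier estimate for projections [19]. The new ingredient is the counting argument of Appendix A.

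## 3 Proposed Method

### 3.1 Definitions and Notations

Let $\varepsilon$ and $C$ be positive integers. A population is a probability distribution on $\mathbb R^\varepsilon$. Affine hyperplanes in this space have $\varepsilon$ degrees of freedom.

A *structure* is a hyperplane whose intersection with the ball $\{|z|\le C\}$ has probability at least $1/C$. A population with a structure is *structured*, and nothing is assumed about its other points. A population is *clutter* if every slab of half-width $C^{-4}$ has probability at most $C^{-3}$.

A *sampler* with $S$ bits and $T$ draws has at most $2^S$ states. It starts in a fixed state $M_0$, receives independent points $Z_1,\dots,Z_T$, and updates
$$M_t=\Gamma_t(M_{t-1},Z_t),$$
where the maps $\Gamma_t$ are measurable and otherwise arbitrary. Its answer is a function of $M_T$. A randomized sampler is a mixture of such samplers, so its random bits are free. We say that the memory is *$s$ points* if $S=s\,\varepsilon\log_2C$.

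A *detector* is a sampler that accepts every structured population and rejects all clutter, each with probability at least $2/3$. Let $T^*(s)$ be the least number of draws of a detector with memory $s$. This function is non-increasing.

### 3.2 The Memory–Sample Tradeoff

**Theorem 1.** *For each $0<\gamma\le1/2$ there are constants $A\ge2^{50/\gamma}$ and $\varepsilon_0$ such that the following hold whenever $\varepsilon\ge\varepsilon_0$ and $C\ge\varepsilon^{1/2+\gamma}$.*

*(a) If $s\ge100C\varepsilon$, then $C\varepsilon/A\le T^*(s)\le8C\varepsilon$. One grab attains the upper bound.*

*(b) If $50\varepsilon\le s\le C\varepsilon/A$, then*
$$C\left(\frac{C\varepsilon}{s}\right)^{\gamma\varepsilon/50}\le\ T^*(s)\ \le\ C\left(\frac{C\varepsilon}{s}\right)^{5\varepsilon}.\tag{1}$$
*In particular, $T^*(s)\ge C2^\varepsilon$ for every $s\le C\varepsilon/A$.*

Throughout, $A$ is chosen large in terms of $\gamma$, and then $\varepsilon_0$ is chosen large in terms of both. The hypothesis on $C$ implies that $C$ is large and that $\sqrt\varepsilon\le C^{1-\gamma}$.

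#### 3.2.1 Lower Bound

We first state a bound for general planted models. Let $P_0$ be a distribution, let $w$ be a parameter with prior $\pi$, and let
$$dP_w=(1+\alpha g_w)\,dP_0 .$$
Here $\alpha>0$, the function $g_w(z)$ is bounded and jointly measurable, $\int g_w\,dP_0=0$, and $1+\alpha g_w\ge0$.

The *advantage* of a sampler is the absolute difference between its acceptance probabilities in two experiments. In the first, the draws come from $P_0$. In the second, $w\sim\pi$ is chosen once and the draws come from $P_w$.

For a tuple $z=(z_1,\dots,z_j)$, put $G_z(w)=\prod_ig_w(z_i)$. Write $\|\cdot\|$ for the norm of $L^1(\pi)$. Fix $k\ge1$ and a measurable family of *regular* tuples of length at most $k$. The family must contain the empty tuple and be closed under taking subsequences. For numbers $B\ge1$, $\beta\ge0$ and $0<\lambda<1$, we require the following of every regular tuple $z$ of length $j$.

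**(H1)** For all $w$, $\int|g_w|\,dP_0\le4$. If $j<k$, the same integral restricted to those $z'$ for which $(z,z')$ is not regular is at most $4\beta$.

**(H2)** $\|G_z\|\le B^j$. If $j\ge1$, then $|\int G_z\,d\pi|\le\sqrt\lambda\,B^j$.

**(H3)** If $j<k$, then for every bounded measurable $f$,
$$\int|G_z(w)|\,\Big|\int f g_w\,dP_0\Big|\,d\pi(w)\le\sqrt\lambda\,B^j\,\|f\|_{L^2(P_0)} .$$

**Theorem 2.** *Assume (H1)–(H3), and put*
$$n=\left\lceil\frac{4S}{\log_2(1/\lambda)}\right\rceil+2k+1,\qquad\mu=\alpha Bn .$$
*If $T+1\le\lambda^{-1/8}$ and $\binom nk\le\lambda^{-1/8}$, then every sampler with $S$ bits and $T$ draws has advantage at most*
$$T\left[4\alpha\Big(\frac{\mu^k}{k!}+\beta e^\mu\Big)+2k\lambda^{1/4}e^\mu\right].\tag{2}$$

The proof expands the likelihood ratio $\prod_t(1+\alpha g_w(Z_t))$ over sets of times. A term cancels once the state has lost track of one of its points. At any moment, the expected number of surviving terms of order $j\le k$ is at most $2\binom nj$, as if the sampler had simply stored $n$ points. The binomial coefficient matters here: the weaker count $n^j$ would put the threshold at $C$ points instead of $C\varepsilon$.

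We now construct the hard populations. Put $d=\varepsilon-1$. Write points as $(x,y)$, with $x\in\mathbb R^d$ and $y\in[-\frac12,\frac12)$, and identify this interval with $\mathbb R/\mathbb Z$. Let
$$P_0=\mathcal N(0,I_d)\otimes\mathrm{Unif},\qquad\pi=\mathcal N\Big(0,\frac{I_d}{64d}\Big),\qquad\alpha=\frac4C,\qquad Q=\lceil C^{2\gamma/3}\sqrt d\,\rceil .$$

Let $\Phi_Q(u)=\sum_{|\ell|<Q}(1-|\ell|/Q)e^{2\pi i\ell u}$ be the Fejér kernel, which is nonnegative and has integral one. The de la Vallée Poussin kernel $V=2\Phi_{2Q}-\Phi_Q$ satisfies
$$\int|V|\le3,\qquad|V|\le3Q,\qquad0\le\hat V\le1,\qquad\hat V(\ell)=1\ \text{ for }|\ell|\le Q.\tag{3}$$

Let $\kappa=\delta_0-V(u)\,du$. Since $3\alpha Q\le24C^{-\gamma/3}\le1/2$, the measure $du+\alpha\kappa$ is a probability measure. Define $P_w$ by
$$x\sim\mathcal N(0,I_d),\qquad u\sim du+\alpha\kappa,\qquad y=\langle w,x\rangle+u\pmod1,\tag{4}$$
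with $x$ and $u$ independent. The atom at $u=0$ produces exact inliers. The outliers are thinned near the hyperplane, by an amount that cancels all frequencies up to $Q$.

**Proposition 1.** *Under the hypotheses of Theorem 1(b), put $R=C\varepsilon/s$. For the model (4), every sampler with memory $s$ and $T$ draws has advantage at most*
$$33\,(T/C)\,R^{-\gamma\varepsilon/45}.\tag{5}$$
*If $T\le s$, the same bound holds for samplers with any amount of memory.*

#### 3.2.2 Upper Bound

The matching detector repeats independent grabs.

> **Algorithm 1.** Repeated Grabs
>
> **Input:** a grab size $r$ with $4\varepsilon\le r\le8C\varepsilon$, and a number of rounds.
>
> In each round:
> 1. Draw $r$ points, and ignore those of norm greater than $C$.
> 2. Store the others, rounding each coordinate to the nearest multiple of $C^{-9}$.
> 3. Accept if $4\varepsilon$ stored points lie within $C^{-8}$ of one hyperplane. Otherwise erase the points.
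>
> Reject if no round accepts.

**Proposition 2.** *Let $\varepsilon\ge\varepsilon_0$ and $C\ge\varepsilon^{1/2+\gamma}$. With $\lceil2(24C\varepsilon/r)^{4\varepsilon}\rceil$ rounds, Algorithm 1 is a detector with memory $12r$. If $r=8C\varepsilon$, one round suffices.*

### 3.3 Populations with Many Structures

The populations in [1] contain up to $C$ structures, each of which acts as pseudo-outliers for the others. Detection remains hard when that many structures, up to a constant factor, are present.

**Theorem 3.** *There are absolute constants $A$ and $\varepsilon_0$ with the following property. Let $\varepsilon\ge\varepsilon_0$ and $C\ge\varepsilon^2$. Suppose that a sampler with memory at most $C\varepsilon/A$ rejects $P_0$ and accepts every population with at least $C/4000$ structures, each with probability at least $2/3$. Then it makes more than $2^{\varepsilon/3}$ draws.*

## 4 Role of Different Parameters

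*The Memory $s$.* At $s=50\varepsilon$, the scale of a RANSAC sample, (1) gives $T^*=C^{\Theta(\varepsilon)}$. This is the form of the classical RANSAC count. At the other end, reducing the memory by a constant factor, from $100C\varepsilon$ to $C\varepsilon/A$, raises the number of draws from at most $8C\varepsilon$ to at least $C2^\varepsilon$.

*The Dimension $\varepsilon$ and the Ratio $C$.* Describing a hyperplane to accuracy $C^{-O(1)}$ takes $O(\varepsilon\log C)$ bits. Detecting one from fewer than $C2^\varepsilon$ draws takes $\Theta(C\varepsilon)$ times as many. For $C=\varepsilon$, for example, the threshold is $\Theta(\varepsilon^3\log\varepsilon)$ bits.

## 5 Application Examples

We keep the assumptions of Theorem 1.

### 5.1 Parameter Estimation

Suppose that a sampler outputs a hyperplane. Suppose also that on every structured population, with probability at least $3/4$, the slab of half-width $C^{-4}$ around the output has mass at least $1/(2C)$. Draw $8C$ more points, and accept if one of them falls in this slab.

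A structured population is then accepted with probability at least $\frac34(1-e^{-4})>\frac23$, and clutter with probability at most $8/C^2$. So the lower bounds of Theorem 1 apply to estimation, up to one bit and $8C$ draws.

### 5.2 Robust Regression with Noise

The model (4) is a regression problem with standard Gaussian covariates, in which only the responses are corrupted. A randomized sampler can add independent noise to each point as it reads it. Hence (5) still holds when measurement noise of any fixed law is added to all points in both experiments.

### 5.3 Summaries of a Finite Population

Form a population from $N\le C2^\varepsilon$ independent points of either $P_0$ or $P_w$, where $w\sim\pi$. Reading it without replacement is the same as making $N$ independent draws. By (5), any one-pass summary with memory at most $C\varepsilon/A$ distinguishes the two cases with advantage at most $33\cdot2^{-\varepsilon/9}$. This covers coresets, sketches and accumulators alike.

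## 6 Discussion and Conclusion

The sample size in [1] was derived as a sufficient condition for uniform sampling. In the regime of Theorem 1, its main term $C\varepsilon$ is also a necessary amount of memory for every method that uses fewer than $C2^\varepsilon$ draws. The advantage of one grab over many small grabs is thus a property of the problem itself.

The result has several limits. The constants $A$ and $\varepsilon_0$ are large, so it says nothing about lines in the plane or planes in space. The exponent in (1) is determined only up to a constant factor. The range $C\le\sqrt\varepsilon$ is not covered, and neither are algorithms that revisit points held in external storage. Running time is not counted, and Step 3 of Algorithm 1 may be slow.

## Appendix A: Proof of Theorem 2

By averaging, we may assume that the sampler is deterministic. Unless stated otherwise, probabilities and expectations refer to independent draws from $P_0$. For a set $J\subseteq[t]=\{1,\dots,t\}$, let $Z_J$ be the corresponding tuple in time order. Put $p=\sqrt\lambda$.

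We define the sets *held* at time $t$ recursively. The empty set is always held. A nonempty $J\subseteq[t]$ with $|J|\le k$ is *offered* at time $t$ if $J\setminus\{t\}$ is held at time $t-1$ and $Z_J$ is regular. For each state $m$, let
$$\nu(z)=\nu_{t,J,m}(z)=\Pr(J\text{ is offered at }t,\ M_t=m\mid Z_J=z).$$
This is defined for every $z$ by integrating over the other draws. Let $\nu^{(i)}$ be the integral of $\nu$ over its $i$th coordinate, and set
$$E_{t,J,m}=\{z:\ \nu(z)>\nu^{(i)}(z)/p\ \text{ for all }i\}.$$
An offered set is held if $Z_J\in E_{t,J,M_t}$, and is *dropped* otherwise. Let $\mathcal H_{t,j}$ be the family of $j$-element sets held at time $t$.

Three facts follow from the definition.

- The family $\mathcal H_{t,j}$ is determined by $Z_1,\dots,Z_t$.
- If $J$ is held at time $t$, then $J\cap[u]$ is held at time $u$ for every $u\le t$.
- Each set $E_{t,J,m}$ is deterministic and *thin*: if all coordinates but one are fixed, the resulting section has measure at most $p$. This is Markov's inequality.

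**Lemma 1.** *For $|J|=j\ge1$,*
$$\sum_m\big\|\mathbb E[\mathbf 1\{J\text{ dropped at }t,\ M_t=m\}\,G_{Z_J}]\big\|\le j\lambda^{1/4}B^j\Pr(J\text{ offered at }t).$$

*Proof.* For fixed $m$, the expectation equals $\int\nu\,\mathbf 1_{E^c}\,G_z\,dP_0^{\,j}(z)$, where $E=E_{t,J,m}$. Write $\nu\mathbf 1_{E^c}=\sum_i\nu_i$ according to the first index $i$ at which the inequality defining $E$ fails.

Fix the tuple $z_{-i}$ of all coordinates other than the $i$th. As a function of $z_i$, the piece $\nu_i$ lies between $0$ and $\nu^{(i)}/p$, and its integral is at most $\nu^{(i)}$. Its $L^2$ norm is therefore at most $\nu^{(i)}/\sqrt p$.

If $\nu^{(i)}>0$, then $z_{-i}$ is a subsequence of a regular tuple, so it is regular. By (H3),
$$\Big\|\int\nu_iG_z\,dP_0(z_i)\Big\|\le\sqrt{\lambda/p}\;B^{j-1}\nu^{(i)}\le\lambda^{1/4}B^j\nu^{(i)}.$$
Integrate over $z_{-i}$, and sum over $i$ and $m$. ∎

**Lemma 2.** *For $0\le t\le T$ and $0\le j\le k$, we have $\mathbb E|\mathcal H_{t,j}|\le2\binom{n-1}j$.*

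*Proof.* Fix a time $t$, a state $m$ and a size $j\ge1$. Let $1\le i\le j$, and let $K\subseteq[t]$ have $j-i$ elements. Call a time $u\le t$ that precedes all of $K$ *marked for $K$* if both of the following hold:

- $|\mathcal H_{u-1,i-1}|\le\binom{n-1}{i-1}$;
- for some $I\in\mathcal H_{u-1,i-1}$, the set $J'=I\cup\{u\}\cup K$ satisfies $Z_{J'}\in E_{t,J',m}$.

This event depends only on $Z_1,\dots,Z_u$ and $Z_K$. Given all of these except $Z_u$, thinness bounds its probability by $p\binom{n-1}{i-1}$. Since $k\le n/2$, this is at most $p\binom nk$.

For $J=\{t_1<\dots<t_j\}\subseteq[t]$, put $t_{j+1}=t+1$. Let $a_i(J)$ count the times $u$ with $t_i<u<t_{i+1}$ that are marked for $\{t_{i+1},\dots,t_j\}$. For $i=j$ this set is empty.

The intervals are disjoint, so each time is tested at most once. Condition on $Z_J$, and reveal the other draws in time order. Each test then succeeds with conditional probability at most $p\binom nk$. Hence
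$$\Pr\Big(\sum_ia_i(J)\ge n-k\Big)\le\Big(Tp\binom nk\Big)^{n-k}\le\lambda^{(n-k)/4}\le2^{-S}(T+1)^{-2(k+1)}.$$
The last step uses $n-k\ge4S/\log_2(1/\lambda)+k+1$ and $\lambda^{1/4}\le(T+1)^{-2}$.

There are at most $2^S(T+1)^{k+1}$ triples $(t,m,J)$. So, outside an event of probability at most $(T+1)^{-k-1}$,
$$\sum_ia_i(J)\le n-k-1\quad\text{for all }(t,m,J).\tag{6}$$

We claim that (6) implies $|\mathcal H_{t,j}|\le\binom{n-1}j$ for all $t$, and argue by induction on $j$. The case $j=0$ is clear.

Let $J\in\mathcal H_{t,j}$, and take $m=M_t$. Each $t_i$ is marked for $\{t_{i+1},\dots,t_j\}$. Indeed, the first condition holds by induction, and the second holds with $I=\{t_1,\dots,t_{i-1}\}$. Thus $t_i$ is the $(a_i(J)+1)$th largest time below $t_{i+1}$ that is marked for this set.

Given the draws, the vector $(a_j,\dots,a_1)$ therefore determines $t_j$, then $t_{j-1}$, and so on. By (6), the number of possible vectors is at most $\binom{n-k-1+j}j\le\binom{n-1}j$. This proves the claim.

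Finally, $|\mathcal H_{t,j}|\le(T+1)^k$ always. The event on which (6) fails thus adds at most $1$ to the expectation. ∎

*Proof of Theorem 2.* Let $F_t(m,w)$ be the probability that $M_t=m$ when the draws come from $P_w$. Then $F_t=\mathcal K_tF_{t-1}$, where
$$(\mathcal K_tF)(m,w)=\sum_{m'}F(m',w)\,P_w\{z:\Gamma_t(m',z)=m\}.$$
The operator $\mathcal K_t$ does not increase the norm $\|F\|_*=\sum_m\|F(m,\cdot)\|$. We compare $F_t$ with
$$\tilde F_t(m,w)=\mathbb E\Big[\mathbf 1\{M_t=m\}\sum_{J\text{ held at }t}\alpha^{|J|}G_{Z_J}(w)\Big].$$
Clearly $\tilde F_0=F_0$. Since $Z_t$ is independent of the past,
$$(\mathcal K_t\tilde F_{t-1})(m,w)=\mathbb E\Big[\mathbf 1\{M_t=m\}\sum_{I\text{ held at }t-1}\alpha^{|I|}G_{Z_I}(w)\,\big(1+\alpha g_w(Z_t)\big)\Big].$$

Expanding the last factor gives terms indexed by $J=I$ and $J=I\cup\{t\}$. The terms with $J$ held at time $t$ make up $\tilde F_t$. The others are of three kinds, and we bound each kind using Lemma 2.

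1. *Sets of size $k+1$.* By (H1) and (H2), their total norm is at most $4\alpha^{k+1}B^k\cdot2\binom{n-1}k\le8\alpha\mu^k/k!$.
2. *Sets $I\cup\{t\}$ of size at most $k$ whose tuple is not regular.* By (H1) and (H2), their total norm is at most $\sum_{j<k}4\beta\alpha^{j+1}B^j\cdot2\binom{n-1}j\le8\alpha\beta e^\mu$.
3. *Dropped sets.* The expected number of offered $j$-element sets is at most $2\binom{n-1}j+2\binom{n-1}{j-1}=2\binom nj$. By Lemma 1, the total norm is at most $2k\lambda^{1/4}e^\mu$.

Summing over $t$ gives
$$\|F_T-\tilde F_T\|_*\le T\big[8\alpha(\mu^k/k!+\beta e^\mu)+2k\lambda^{1/4}e^\mu\big].$$
The empty set contributes exactly $\Pr(M_T=m)$ to $\tilde F_T(m,w)$. By the second part of (H2) and Lemma 2,
$$\sum_m\Big|\int\tilde F_T(m,w)\,d\pi(w)-\Pr(M_T=m)\Big|\le2\sqrt\lambda\,e^\mu .$$
The total variation distance between the two laws of $M_T$ is at most half the sum of these two bounds. This is at most (2). ∎

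The number of states was used only in Lemma 2. If $T\le n-1$, that lemma is trivial, so (2) then holds for any number of states.

## Appendix B: Proof of Proposition 1

Note that $A\le R\le C$. Set
$$k=\lfloor\gamma d/20\rfloor,\qquad\lambda=C^{-\gamma d/2},\qquad\rho=R^{-\gamma/2},\qquad B=20/\rho,\qquad\beta=(2\rho)^{d/2}.$$

*Smoothing.* Fix $0<\tau<1/2$, and add to $y$ an independent variable $v$, uniform on $[-\tau,\tau]$, modulo one. Then $P_w$ becomes $(1+\alpha g_w)P_0$. Here $g_w(x,y)=g(y-\langle w,x\rangle)$, and $g$ is the density of $\kappa$ convolved with the law of $v$. By (3), $g$ is bounded and
$$\int|g|\le4,\qquad|\hat g|\le1,\qquad\hat g(\ell)=0\ \text{ for }|\ell|\le Q.$$
All bounds below are independent of $\tau$.

Call a tuple of length at most $k$ regular if each $x_i$ has distance at least $\rho\sqrt d$ from the linear span of the earlier ones. Subsequences inherit this property. Fix a regular tuple $z$ of length $j$, and put $b=d-j\ge0.9d$.

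*Condition (H1).* The squared distance of a fresh $x$ from the span of $x_1,\dots,x_j$ has law $\chi^2_b$. The Chernoff bound $\Pr(\chi_b^2\le a)\le(ea/b)^{b/2}$, valid for $a\le b$, gives
$$\Pr(\chi_b^2\le\rho^2d)\le(2\rho)^b\le(2\rho)^{d/2}\qquad(\rho\le1/2).\tag{7}$$
Regularity does not depend on $y$, and $\int|g_w(x,y)|\,dy\le4$ for every $x$. This proves (H1).

*Condition (H2).* Given $\langle w,x_1\rangle,\dots,\langle w,x_{i-1}\rangle$, the variable $\langle w,x_i\rangle$ is Gaussian with standard deviation $\sigma\ge\rho/8$. Reduced modulo one, it has density at most $1+1/(\sqrt{2\pi}\sigma)\le5/\rho$. The conditional mean of $|g_w(z_i)|$ is therefore at most $B$, and so $\|G_z\|\le B^j$.

Expanding in a Fourier series, the conditional mean of the last factor $g_w(z_j)$ has absolute value at most
$$\sum_{|\ell|>Q}e^{-2\pi^2\ell^2\sigma^2}\le2\sum_{\ell>Q}e^{-\ell^2\rho^2/4}\le Qe^{-Q^2\rho^2/4}\le C\,e^{-dC^{\gamma/3}/4}\le\sqrt\lambda .$$
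Here we used $Q^2\rho^2\ge dC^{\gamma/3}\ge4$. This proves (H2).

*Condition (H3).* By duality and the Cauchy–Schwarz inequality, it suffices to show that for every $|\psi|\le1$, the function
$$h(x,y)=\int\psi(w)\,G_z(w)\,g(y-\langle w,x\rangle)\,d\pi(w)$$
has $L^2(P_0)$ norm at most $\sqrt\lambda B^j$.

Write $w=w'+w''$, with $w'$ in the span of $x_1,\dots,x_j$ and $w''$ in its $b$-dimensional orthogonal complement. The two parts are independent, and $G_z$ depends only on $w'$. Let $\varphi$ be the density of $w''$, and let $x''$ be the projection of $x$ onto the complement. For fixed $w'$, put $\Psi(w'')=\psi(w'+w'')\varphi(w'')$ and
$$h_{w'}(x,y)=\int\Psi(w'')\,g\big(y-\langle w',x\rangle-\langle w'',x''\rangle\big)\,dw''.$$

The $\ell$th Fourier coefficient of $h_{w'}$ in $y$ has modulus $|\hat g(\ell)|\,|\hat\Psi(\ell x'')|$. The density of $\ell x''$ is at most $(2\pi\ell^2)^{-b/2}$. By Plancherel's theorem,
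$$\int|\hat\Psi|^2\le\int\varphi^2=\Big(\frac{\pi}{16d}\Big)^{-b/2}.$$
Consequently,
$$\|h_{w'}\|_{L^2(P_0)}^2\le\sum_{|\ell|>Q}\Big(\frac{\pi^2\ell^2}{8d}\Big)^{-b/2}\le Q\Big(\frac{\sqrt d}Q\Big)^b\le C^{1-0.6\gamma d}\le\lambda .$$
Since $h=\mathbb E_{w'}[G_z\,h_{w'}]$, Minkowski's inequality and (H2) give (H3).

*Applying Theorem 2.* We may assume $T\le CR^{\gamma\varepsilon/45}$, since otherwise (5) is trivial. Then $T+1\le C^{\gamma d/16}=\lambda^{-1/8}$.

With $S=s\varepsilon\log_2C$, we have $n=\lceil8s\varepsilon/(\gamma d)\rceil+2k+1$. Since $s\ge50\varepsilon$, it follows that $s+1\le n\le9s/\gamma$. Also $k\ge\gamma\varepsilon/25$. Therefore
$$\frac nk\le\frac{225\,C}{\gamma^2R},\qquad\frac\mu k\le\frac{18000}{\gamma^2}\,R^{-3/4}.$$

For $A$ large, the first inequality gives $\binom nk\le(en/k)^k\le C^k\le\lambda^{-1/8}$. The second gives $e\mu/k\le R^{-1/2}$, and in particular $\mu\le k$. The three terms of (2) then satisfy
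$$\frac{\mu^k}{k!}\le R^{-k/2},\qquad\beta e^\mu\le2^dR^{-\gamma d/4}\le R^{-k/2},$$
$$2k\lambda^{1/4}e^\mu\le2ke^kC^{-5k/2}\le C^{-1}R^{-k/2}.$$
So (2) is at most $33(T/C)R^{-k/2}$. Since $k/2\ge\gamma\varepsilon/45$, this proves (5) for the smoothed model. If $T\le s$, then $T\le n-1$, and the remark ending Appendix A removes the restriction on memory.

*Removing the smoothing.* Fix a deterministic sampler, and write $P_w^\tau$ for the smoothed law. For each of the finitely many sets $D=\{z:\Gamma_t(m',z)=m\}$,
$$\int|P_w^\tau(D)-P_w(D)|\,d\pi(w)\le\mathbb E\,|\mathbf 1_D(x,y+v)-\mathbf 1_D(x,y)|,$$
where $(x,y)$ has law $\int P_w\,d\pi(w)$. Under this law, $y$ has a bounded conditional density for every $x\ne0$.

The right side tends to zero with $\tau$, by continuity of translation in $L^1(\mathbb R/\mathbb Z)$ and dominated convergence. All transition probabilities thus converge in $L^1(\pi)$, and so the acceptance probability converges. Hence (5) holds for the model (4). Averaging extends it to randomized samplers. ∎

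## Appendix C: Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Each of the $r$ storage slots takes at most $(2C^{10}+1)^\varepsilon+1\le C^{11\varepsilon}$ values, counting "empty." With an acceptance flag, there are at most $C^{12\varepsilon r}$ states.

Suppose that the population is structured. Rounding moves a point by at most $\sqrt\varepsilon\,C^{-9}\le C^{-8}$. So a round accepts whenever it draws $4\varepsilon$ points of the structure inside the ball.

Take $4\varepsilon$ disjoint groups of $\lfloor r/(4\varepsilon)\rfloor$ draws each. Since $1-e^{-a}\ge a/3$ on $[0,2]$, each group contains such a point with probability at least $r/(24C\varepsilon)$. A round therefore accepts with probability at least $q=(r/(24C\varepsilon))^{4\varepsilon}$, and $\lceil2/q\rceil$ rounds accept with probability at least $1-e^{-2}$. If $r=8C\varepsilon$, a Chernoff bound shows that a single round fails with probability at most $e^{-\varepsilon}$.

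Now suppose that the population is clutter. If a round accepts, then $4\varepsilon$ of its unrounded points lie within $2C^{-8}$ of a hyperplane. Project them onto it. Among the projections, choose a simplex of largest volume in their affine hull. It has at most $\varepsilon$ vertices. By maximality, all barycentric coordinates of all the projections lie in $[-1,1]$.

Each of the $4\varepsilon$ points is therefore within $2(\varepsilon+1)C^{-8}\le C^{-4}$ of the affine hull of the points corresponding to the vertices. Fix a measurable rule that assigns to any $\varepsilon$ points a hyperplane through them. We have shown that some $\varepsilon$ draws have $3\varepsilon$ other draws within $C^{-4}$ of their assigned hyperplane. This has probability at most
$$\binom r\varepsilon\binom r{3\varepsilon}C^{-9\varepsilon}\le(8eC)^{4\varepsilon}C^{-9\varepsilon}.$$
There are at most $3(6C)^{4\varepsilon}$ rounds. Clutter is thus accepted with probability at most $3\big((48e)^4/C\big)^\varepsilon<1/3$. ∎

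*Proof of Theorem 1.* The projection of $P_0$ onto any unit vector has density at most $\sqrt2$, so $P_0$ is clutter.

By Chebyshev's inequality, $|w|\le1/4$ with probability at least $1-1/d$. For such $w$, we have $\Pr(|\langle w,x\rangle|\ge1/2)\le1/4$. Also $\Pr(|x|>C-1)\le d/(C-1)^2\le0.01$. Hence
$$\Pr\big(|\langle w,x\rangle|<1/2,\ |x|\le C-1\big)\ge0.74 .\tag{8}$$
Under $P_w$, the hyperplane $y=\langle w,x\rangle$ therefore has mass at least $0.74\alpha>1/C$ inside the ball. So $P_w$ is structured, and every detector has advantage greater than $0.33$.

For (b), Proposition 1 now gives $T\ge0.01\,CR^{\gamma\varepsilon/45}\ge CR^{\gamma\varepsilon/50}$. For the upper bound, apply Proposition 2 with $r=\lfloor s/12\rfloor\ge\max(4\varepsilon,s/13)$. The number of draws is at most $3r(312R)^{4\varepsilon}$. Since $3r\le C\varepsilon$, this is at most $CR^{5\varepsilon}$ for $A$ large. The last assertion of (b) follows by taking $s=C\varepsilon/A$ and using monotonicity.

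For (a), the upper bound is the one-round case of Proposition 2. For the lower bound, apply the last sentence of Proposition 1 with $R=A$. It shows that $T\le C\varepsilon/A$ draws give advantage at most $33\varepsilon A^{-\gamma\varepsilon/45}<0.33$, whatever the memory. ∎

## Appendix D: Proof of Theorem 3

Use the construction of Section 3.2.1 with $\gamma=1/4$. Then $A\ge2^{200}$ and $Q\le2C^{5/12}$. Let $L=\lfloor C/2000\rfloor$, and draw $w_1,\dots,w_L$ independently from $\pi$. Given $x$, let $\kappa_i$ be $\kappa$ translated by $\langle w_i,x\rangle$. Call $x$ *$j$-tame* if
$$\alpha\sum_{i\le j}|V(y-\langle w_i,x\rangle)|\le1\quad\text{for all }y.\tag{9}$$

Define $P^{(j)}$ as follows. The vector $x$ is standard Gaussian. If $x$ is $j$-tame, then $y$ has law $dy+\frac\alpha2\sum_{i\le j}\kappa_i$. Otherwise $y$ is uniform. Thus $P^{(0)}=P_0$.

*Most points are tame.* By (7), $|x|\ge\sqrt d/4$ except with probability $2^{-d/2}$. Fix such an $x$. The variables $\langle w_i,x\rangle$ modulo one are independent and have density at most $20$.

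For fixed $y$ and $j=L$, the terms on the left of (9) lie in $[0,3\alpha Q]$, and their means sum to at most $60\alpha L\le1/8$. By the Chernoff bound, their sum exceeds $1/2$ with probability at most $(e/4)^{1/(6\alpha Q)}$. Since $C\ge\varepsilon^2$, this exponent is at least $\varepsilon C^{1/12}/48$.

We have $|V'|\le8\pi Q^2$, so the sum is $Q^2$-Lipschitz in $y$. It thus suffices to bound it by $1/2$ at $Q^2\le C$ equally spaced values of $y$. A union bound gives
$$\Pr(x\text{ is not }L\text{-tame})\le2\cdot2^{-d/2},\tag{10}$$
where the probability is over $x$ and all the $w_i$.

*The population $P^{(L)}$ has many structures.* By Markov's inequality, the following both hold with probability at least $0.99$ over the $w_i$:

- at least $0.9L$ of the $w_i$ have norm at most $1/4$;
- $x$ is $L$-tame with conditional probability at least $0.99$.

By (8), each of the corresponding hyperplanes then has mass at least $0.73\,\alpha/2>1/C$ inside the ball. They are almost surely distinct, so there are at least $C/4000$ structures. The sampler therefore distinguishes $P^{(L)}$ from $P_0$ with advantage greater than $0.3$.

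*Adding one structure at a time.* Knowing $w_1,\dots,w_{j-1}$, transform each incoming point $(x,y)$ as follows.

- If $x$ is not $(j-1)$-tame, redraw $y$ uniformly.
- Otherwise keep $y$ with probability $1/2$, and with probability $1/2$ redraw it from $dy+\alpha\sum_{i<j}\kappa_i$. This is a probability measure by (9).

The transformation uses only randomness and no memory. It turns $P_0$ into $P^{(j-1)}$. It turns $P_{w_j}$ into a law that agrees with $P^{(j)}$ conditionally on $x$, unless $x$ is $(j-1)$-tame but not $j$-tame. These exceptional events are disjoint for different $j$, and their union is the event in (10).

Apply Proposition 1 with $R=A$ for each $j$, and sum. The advantage between $P_0$ and $P^{(L)}$ is at most
$$33L\,(T/C)\,A^{-\varepsilon/180}+2T\,2^{-d/2}\le T\big(2^{-\varepsilon}+2\cdot2^{-d/2}\big).$$
For $T\le2^{\varepsilon/3}$ this is less than $0.3$, a contradiction. ∎
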